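\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fix}{fix}
\begin{document}
\title{A Constant Gap Is Unavoidable in Approximating the Sum Rate of Separately Encoded Vector Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study separate encoding and joint decoding of two correlated sources under the squared error. For sources that emit independent, identically distributed blocks of samples, dithered scalar quantization followed by Slepian-Wolf coding determines the optimal sum rate to within 1.51 bits per sample, whatever the block length. We prove that this constant cannot be made arbitrarily small. There is an absolute constant $c_0>0$ such that no algorithm, given the block length and the distribution of a block, approximates the optimal sum rate to within $c_0$ bits per sample. This holds for one fixed finite sample alphabet and one fixed pair of distortion levels, so approximation within a certain fixed factor larger than one is impossible as well. Consequently, every computable inner bound, and every effectively enumerable family of outer bounds, misses the sum rate of some such source by more than $c_0$ bits per sample. The proof uses the undecidability theorem of Bowen, Chapman and Vidick and the polynomial Freiman-Ruzsa theorem. The constant $c_0$ is not evaluated.
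\\\\{\bf Index Terms: Multi-terminal source coding, Constant-gap approximation, Dithered quantization, Computability, Group codes.}
\end{abstract}

\section{Introduction}
Suppose that two encoders observe correlated sources and, without communicating with each other, describe them to a common decoder, which has to reproduce each source within a prescribed distortion. The smallest possible sum of the two rates is known only in special cases. For lossless reproduction, Slepian and Wolf \cite{SW} showed that it is the joint entropy. Berger and Yeung \cite{BY} solved the case in which one of the reproductions is lossless. The quadratic Gaussian case was solved by Wagner, Tavildar and Viswanath \cite{WTV}, and logarithmic loss by Courtade and Weissman \cite{CW}. In general one has the Berger-Tung inner bound \cite{Berger}, which is not always tight \cite{WKA}, and outer bounds such as that of Wagner and Anantharam \cite{WA}.

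Under the squared error, an approximate answer is available for every source. Ziv \cite{Ziv} proved that a dithered uniform quantizer, followed by an entropy coder, spends at most about 0.754 bits per sample more than the best vector quantizer of any dimension. Reani and Merhav \cite{RM} replaced the entropy coder by Slepian-Wolf coding and obtained the same constant, per user, for two users. Their argument needs no formula for the optimum and, like Ziv's, it is insensitive to dependence between the samples of a block. They also noted that lattices reduce the constant to about half a bit. It is natural to ask how far this can go. Even if the problem has no exact solution, better quantizers and better converses might locate the optimum to within a tenth of a bit per sample, or a thousandth, for all sources.

In this paper we show that, for sources that emit independent blocks of arbitrary length, this process must stop. There is an absolute constant $c_0>0$ such that no algorithm approximates the optimal sum rate to within $c_0$ bits per sample. For this class of sources, the result of \cite{RM} is therefore the best possible, up to the value of the constant.

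The question whether multi-user problems have computable solutions was raised by K\"orner \cite{Korner}. Li \cite{Li} proved that exact solvability in network coding is undecidable. Noncomputable capacities have recently been exhibited for memoryless networks; see \cite{Gauss} and the references there. A statement of that kind does not by itself exclude a constant-gap result, since the precision that cannot be reached may be extremely fine. Taking products of instances enlarges the gap per block, but leaves the gap per sample unchanged. What is needed here is a gap that is a fixed fraction of the entire rate, as in the theory of probabilistically checkable proofs. Elkouss and P\'erez-Garc\'{\i}a \cite{EPG} obtained a fixed gap for finite-state channels, by exploiting unbounded memory. Our sources have independent blocks, so their rate-distortion functions under joint encoding are computable, and the difficulty comes only from the separation of the encoders.

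The proof starts from the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} that was used to refute the Aldous-Lyons conjecture \cite{BCLV,BCV}. We derive from it an undecidable problem about permutations, with three permutations per constraint and a constant gap. We then construct a source for which both users should send a syndrome, as in the scheme of K\"orner and Marton \cite{KM}, but modulo a prime power. By the polynomial Freiman-Ruzsa theorem \cite{GGMT2}, a nearly optimal code behaves like a group code, and it must apply nearly the same linear code to all the digits of its input. A single decoder can thus subject this linear code to several tests. The tests force it to be, approximately, a system of permutations of the time axis.

Section 2 defines the problem and states the results. The source is constructed in Section 3. The converse occupies Sections 4 and 5. Two auxiliary lemmas are proved in the appendices.

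\section{Problem Formulation and Main Results}
Logarithms are to the base 2, $[n]=\{1,\ldots,n\}$, and $\F_p$ is the field with $p$ elements.

A source of block length $\ell$ emits independent copies of a pair $(X_1,X_2)$ of bounded random vectors in $\mathbb{R}^\ell$. For a finite set $\cA$ of rational numbers, a \emph{source over $\cA$} is specified by $\ell$ and a table of rational probabilities on $\cA^\ell\times\cA^\ell$. A code for $n$ blocks $\mathbf{X}_1,\mathbf{X}_2$ consists of two encoders, with outputs $T_i=f_i(\mathbf{X}_i)$ in finite sets $\mathcal{T}_i$, and a decoder that maps $(T_1,T_2)$ to real vectors $\hat{\mathbf{X}}_1,\hat{\mathbf{X}}_2$. Its sum rate and distortions are measured per sample:
\begin{equation}
\frac{1}{n\ell}\log\big(|\mathcal{T}_1||\mathcal{T}_2|\big),\qquad
\frac{1}{n\ell}\E\|\mathbf{X}_i-\hat{\mathbf{X}}_i\|^2,\quad i\in\{1,2\}.
\end{equation}
The optimal sum rate $R^*(D_1,D_2)$ is the least $R$ such that, for every $\delta>0$ and all large $n$, some code has sum rate at most $R+\delta$ and distortions at most $D_i+\delta$.

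We first recall the positive result. Let $Y_i$ be obtained by adding a uniform dither $Z_i$ to the samples of $X_i$ and quantizing with step $2\sqrt{3D_i}$. With $c=\frac12\log(\pi e/3)$,
\begin{equation}\label{RMbound}
\frac1\ell H(Y_1,Y_2|Z_1,Z_2)-2c\;\le\; R^*(D_1,D_2)\;\le\;\frac1\ell H(Y_1,Y_2|Z_1,Z_2).
\end{equation}
This is \cite[Theorem 1]{RM} for $\ell=1$, and the proof applies to every $\ell$. The upper bound is Slepian-Wolf coding. For the lower bound, any code satisfies
\[
H(\mathbf{Y}_1,\mathbf{Y}_2|Z_1,Z_2)\le H(T_1,T_2)+\sum_{i=1}^2H(\mathbf{Y}_i|\hat{\mathbf{X}}_i,Z_i),
\]
and at distortions $D_i$ each term of the sum is at most $n\ell c$, by \cite{Ziv}. For a source over $\cA$, both bounds in (\ref{RMbound}) are computable.

Our main result is the following.
\begin{theorem}\label{main}
There are a finite set $\cA$ of rationals, positive rationals $D_1,D_2,c_0$, and an algorithm that maps every Turing machine to a source over $\cA$ and a rational number $R$, such that
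\begin{align*}
R^*(D_1,D_2)&\le R &&\text{if the machine halts,}\\
R^*(D_1+2c_0,D_2+2c_0)&>R+2c_0 &&\text{if it does not.}
\end{align*}
The block length of the source depends on the machine.
\end{theorem}

\begin{theorem}\label{cons}
Fix $\cA,D_1,D_2,c_0$ as in Theorem \ref{main}, write $R^*=R^*(D_1,D_2)$, and consider the sources over $\cA$ of all block lengths.
\begin{enumerate}
\item[(a)] No algorithm approximates $R^*$ for all these sources to within $c_0$, or to within a factor of $1+c_0/(2\log|\cA|)$.
\item[(b)] If an upper bound on $R^*$ can be computed from the source to any desired precision, then it exceeds $R^*+c_0$ for some source.
\item[(c)] If an algorithm lists pairs, each consisting of a source and a valid rational lower bound on its $R^*$, then for some source all the listed bounds are below $R^*-c_0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{cons}]
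Apply Theorem \ref{main}, noting that $R^*$ is nonincreasing in the distortions. An approximation within $c_0$ is at most $R+c_0$ exactly when the machine halts. Together with $R^*\le2\log|\cA|$, this proves (a). An upper bound that violates (b) is at most $R+c_0$ if the machine halts and exceeds $R+2c_0$ otherwise, so it also decides the halting problem. If (c) fails, then a bound larger than $R$ is listed exactly when the machine does not halt. This would enumerate the non-halting machines, which is impossible.
\end{proof}

Part (b) covers vector quantization followed by Slepian-Wolf coding, even if the quantizers are optimized for the source and their dimension is any computable function of it. Indeed, there are only finitely many pairs of quantizers of a given dimension. Part (c) covers all the converses that can be proved in a sound, effectively axiomatized theory.

{\it Remark}. The same conclusions hold, with other constants, for sources with piecewise constant densities of bounded support. Add to each sample an independent variable, uniform on $[0,\zeta]$, where $\zeta$ is smaller than the spacing of $\cA$. The encoders can remove this noise. They can also simulate it, and their randomness can be replaced by time sharing. In both directions the distortions change by $O(\zeta)$, which the gap in Theorem \ref{main} absorbs. On the other hand, we make no claim for a fixed block length. In particular, we do not know whether there is an absolute gap for $\ell=1$ and unrestricted alphabets.

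The proof of Theorem \ref{main} goes through an auxiliary problem. A \emph{triangle system} is a finite list $(s_{y,1},s_{y,2},s_{y,3},w_y)$, $y\in[k]$. The weights $w_y\in[-1,1]$ are rational, and the symbols in the three positions come from three disjoint sets. An \emph{assignment} attaches to every symbol $s$ a permutation $\pi_s$ of a common finite set $[n]$. Permutations act on the right, and $\fix(\pi)$ is the fraction of points that $\pi$ fixes. The \emph{defect} and the \emph{bias} of the assignment are, respectively,
\begin{equation}
\frac1k\sum_{y=1}^k\big[1-\fix(\pi_{s_{y,1}}\pi_{s_{y,2}}\pi_{s_{y,3}})\big]
\qquad\text{and}\qquad
\frac1k\sum_{y=1}^kw_y\fix(\pi_{s_{y,1}}).
\end{equation}

\begin{lemma}\label{tri}
There are $\varepsilon_0>0$ and an algorithm that maps every Turing machine to a triangle system with the following property. If the machine halts, some assignment has defect $0$ and bias $1/5$. If it does not, no assignment has defect at most $\varepsilon_0$ and bias at least $1/5-\varepsilon_0$.
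\end{lemma}
Lemma \ref{tri} is proved in Appendix A.

\section{Constructing the Source and a Code for It}
Fix a triangle system, a prime $p\ge5$ and an integer $\Delta\ge2$. The last two will eventually be absolute constants. Put
\[
q=p^7,\qquad \kappa=1/\lfloor\sqrt p\rfloor,\qquad L=\Delta^{10},\qquad \eta=\Delta^{-20}.
\]

\paragraph{Cells and layers.}
A block is built from a set $\cZ$ of $m=k4^k$ \emph{cells}, $4^k$ of each \emph{type} $y\in[k]$. A cell inherits the symbols and the weight of its type. The partition $\cQ$ divides the cells of type $y$ into classes of size $4^y$. For $i\in\{1,2,3\}$, the partition $\cP_i$ groups the cells by their $i$th symbol. Thus $\cQ$ refines each $\cP_i$, and all classes have even size. Write $1^+=2$, $2^+=3$, $3^+=1$. Each \emph{layer} $j\in[6]$ has a partition and a target index $j^-$:
\[
\begin{array}{c|cccccc}
j&1&2&3&4&5&6\\\hline
j^-&3&1&2&1&2&3\\
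\text{partition}&\cQ&\cQ&\cQ&\cP_1&\cP_2&\cP_3
\end{array}
\]
The random choices below are independent, except where a dependence is indicated.

\paragraph{Hidden variables.}
Let $G=\mathbb{Z}_q^7$. Number the coordinates, and the base-$p$ digits of each coordinate, from $0$ to $6$, digit $0$ being the least significant. For each cell $z$ define a noise $N_z\in G$ as follows.
\begin{itemize}
\item For $j\in[6]$, digit $j$ of coordinate $j$ is zero.
\item Digit $0$ of coordinate $0$ is $r+\rho(r) \bmod p$, where $r$ is digit $0$ of coordinate $1$ and $\rho$ is the permutation of $\F_p$ that only exchanges $1$ and $2$.
\item The other $42$ digits are independent and uniform.
\end{itemize}
The support of $N_z$ contains $0$. Its reduction modulo $p$ spans $\F_p^7$, because $(3,1)$ and $(3,2)$ are linearly independent. Hence the support generates $G$. Let $A_z$ be uniform on $G$, and put $B_z=A_z+N_z$.

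In each layer $j$, every class of the partition receives a fair bit. Let $\sigma_{z,j}$ be the bit of the class of $z$. Coordinate $j\in[6]$ of cell $z$ is \emph{visible} if $\sigma_{z,j}=1$. Let $S_z$ consist of the visible coordinates of $A_z-N'_z$, where $N'_z$ is an independent copy of $N_z$.

\paragraph{Tests.}
In each layer, arrange every class in a cycle and rotate it by a uniform nonzero amount. The image $z'$ of $z$ is its \emph{partner} in that layer. A \emph{test} is a layer together with a linear form in variables $\xi_{z,j}$. Cell $z$ has $21$ tests:
\begin{align}
&\xi_{z,j^-},\quad \xi_{z',j^-},\quad \xi_{z,j^-}+\xi_{z',j^-}&&\text{in layer } j,\quad j\in[6],\label{pair}\\
&\xi_{z,i+3}-\xi_{z,i^+}&&\text{in layer } i+3,\quad i\in[3].\label{ident}
\end{align}
At most one of them is selected. The test $\xi_{z,1}$ of layer $4$ is selected with probability $[1+\kappa w(2\sigma_{z,4}-1)]/22$, where $w$ is the weight of the cell. Each of the others is selected with probability $1/22$.

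If no test is selected, put $h_z=0$. If a test of layer $j$ is selected, let $\lambda_z\in\F_p$ be the value of its form on the $j$th digits of $B$, and put
\begin{equation}
h_z=\frac{2\,[(\lambda_z+\theta_z)\bmod p]+1-p}{p}.
\end{equation}
Here $\theta_z$ is a uniform \emph{phase} in $\F_p$. When $\lambda_z+\theta_z$ is uniform, $h_z$ has mean zero and variance $v=(1-p^{-2})/3$.

\paragraph{The samples.}
Fix a bijection $\iota:G\to\{0,q^{-7},\ldots,1-q^{-7}\}$ and put
\begin{equation}
\Psi_z=\tfrac12\big(\iota(N_z)+h_z/\Delta\big)\in[-1,1].
\end{equation}
For $l\in[L]$, let the \emph{mask} $M_{z,l}$ be a uniform sign. Given all the preceding variables, let the \emph{tags} $W_{z,l}\in\{\pm1\}$ be independent, with means $M_{z,l}\Psi_z/\Delta$.

The \emph{label} of $z$ consists of its six bits $\sigma_{z,j}$, the value $S_z$, the number of the selected test, the phase, and six flags. The $j$th flag tells whether $z$ is the partner of the first cell of its class in layer $j$, so the labels determine all partners. Let $\Gamma$ be the collection of all labels and masks. The source has block length $\ell=mL$, and its samples are
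\begin{equation}
X_{1,z,l}=\langle\text{label of }z,\,M_{z,l}\rangle+\eta\,\iota(A_z),\qquad
X_{2,z,l}=W_{z,l}+\eta\,\iota(B_z),
\end{equation}
where $\langle\cdot\rangle$ is a fixed numbering by consecutive integers. The sample alphabet $\cA$ depends only on $p$ and $\Delta$. In effect, user 1 observes $(A,\Gamma)$ and user 2 observes $(B,W)$.

Two facts will be used repeatedly. First, $N$ is independent of $(A,\Gamma)$. Second, since $A$ and the masks are uniform, $(B,W)$ is uniform and independent of the collection formed by $N$, $N'$, $\sigma$, the partners and the selected tests.

Finally, define
\begin{equation}
d_0=\frac{v}{22}\Big(9-\frac{\kappa}{10}\Big)+\frac{12}{p},\qquad D_1=\eta^2,\qquad
D_2=1-\frac{\E\Psi_z^2}{\Delta^2}+\frac{d_0}{4\Delta^4}+5\eta.
\end{equation}
Since $4\E\Psi_z^2=\E\,\iota(N_z)^2+21v/(22\Delta^2)$, these rationals depend only on $p$ and $\Delta$. Compute a rational $R$ with
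\begin{equation}\label{rate}
0\le R-\frac{H(\Gamma)+84m\log p}{\ell}\le\eta^2 .
\end{equation}

For $n$ blocks, a \emph{site} is a pair $x=(z,t)\in\Omega=\cZ\times[n]$. A class of sites is a class of cells in one block. We write $\Sigma_j\subseteq\Omega$ for the set of sites whose coordinate $j$ is visible.

\begin{lemma}\label{ach}
If some assignment has defect $0$ and bias $1/5$, then $R^*(D_1,D_2)\le R$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{ach}]
Let the assignment act on $[n]$. Let $C$ be the subgroup of all $\xi\in G^\Omega$ such that, for every cell $z$ with symbols $s_1,s_2,s_3$, every $t$ and every $i\in[3]$,
\begin{equation}\label{code}
\xi_{(z,t),i}=\xi_{(z,t\pi_{s_i}),i^+},\qquad \xi_{(z,t),i+3}=\xi_{(z,t),i^+},\qquad \xi_{(z,t),0}=\xi_{(z,t),1}.
\end{equation}
Since the defect is zero, any one of the seven coordinates can be chosen freely at all sites, and it determines $\xi$. A coset of $C$ is therefore described by $42nm\log p$ bits. User 1 sends $A+C$ and user 2 sends $B+C$. User 1 also sends $\Gamma$ at its entropy, by coding over many repetitions of this scheme. By (\ref{rate}), the sum rate is at most $R$. The first distortion is at most $\eta^2$.

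The decoder knows $N+C$, and this determines $N$. Indeed, suppose that two distinct noise values differ by an element of $C$, and let $j$ be the lowest digit in which they differ anywhere. The difference of their $j$th digits satisfies (\ref{code}) modulo $p$. If $j\ge1$, it vanishes on coordinate $j$. If $j=0$, the last equation of (\ref{code}) gives $\rho(r)=\rho(r')$ at every site, so it vanishes on coordinate $1$. In both cases it is zero, a contradiction.

Consider a test (\ref{pair}) of layer $j$ at $(z,t)$. Let $i=j^-$ and $t'=t\pi_{s_i}$, and suppose that $(z,t')\in\Sigma_j$. From $S$ and $N$ the decoder obtains $B_{(z,t'),j}-N'_{(z,t'),j}$. From the coset it obtains $B_{(z,t),i}-B_{(z,t'),j}$. Digit $j$ of $N'_{(z,t'),j}$ is zero, so the decoder knows digit $j$ of $B_{(z,t),i}$ up to a carry of $0$ or $1$. The same holds for the partner, which has the same class and the same symbol $s_i$. Hence the test value is known up to an error in $\{0,1,2\}$. For a test (\ref{ident}), the coset alone gives such an estimate.

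In these cases the decoder substitutes its estimate in the definition of $h$. The error is at most $4/p$, unless the sum with the phase wraps around, which has probability at most $2/p$. The mean squared error is thus at most $16/p^2+8/p\le12/p$. In the remaining cases the decoder estimates $h$ by $0$.

Each of the $18$ tests (\ref{pair}) fails to be estimated with probability $1/2$. In layer $4$, the expectation of $(2\sigma_{(z,t),4}-1)\sigma_{(z,t'),4}$ is $1/2$ if $t'=t$, and $0$ otherwise. Since the bias is $1/5$, a test is selected and not estimated with average probability $(9-\kappa/10)/22$. So $h$ is estimated with mean squared error at most $d_0$, and $\Psi$ with mean squared error at most $d_0/(4\Delta^2)$. The reconstruction $M\hat\Psi/\Delta$ has distortion at most $D_2$, where the term $5\eta$ accounts for $\eta\,\iota(B)$.
\end{proof}

\section{From Nearly Optimal Codes to Linear Codes}
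This section shows that a code which almost matches Lemma \ref{ach} yields a linear code with almost the same success in the tests.

Let $K$ be a subspace of $(\F_p^7)^\Omega$. For $Y\subseteq\Omega$, let $U_j(Y)$ be the span of the functionals $\xi\mapsto\xi_{x,j}$, $x\in Y$, in the dual space of $K$. A test of layer $j$ is \emph{resolved} if its form, as a functional on $K$, belongs to $U_j(\Sigma_j)$. Let $\cL(K)$ be $22$ times the probability that, at a uniform site, a test is selected and is not resolved.

\begin{lemma}\label{lin}
For every prime $p\ge5$ there is $\Delta$ such that the following holds for every triangle system and every $n$. If a code for $n$ blocks has sum rate at most $R+2\eta^2$ and distortions at most $D_i+2\eta^2$, then there is a subspace $K$ with
\begin{equation}\label{good}
\dim U_j(\Omega)\ge\Big(1-\frac1p\Big)nm\quad(j\in[6]),\qquad \cL(K)\le9-\frac{\kappa}{10}+\frac{900}{p}.
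\end{equation}
\end{lemma}

We need three tools. For random variables in a finite abelian group, let $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. The entropic Balog-Szemer\'edi-Gowers lemma \cite[Lemma A.2]{GGMT1} states that, for any jointly distributed $X,Y$,
\begin{equation}\label{BSG}
\E\, d\big[(X|X+Y);(Y|X+Y)\big]\le3I(X;Y)+2H(X+Y)-H(X)-H(Y).
\end{equation}
The expectation is over the value of $X+Y$. The polynomial Freiman-Ruzsa theorem \cite[Theorem 1.3]{GGMT2} states that, if the group is annihilated by $q$, then for any $X,Y$ there is a subgroup $C$ whose uniform variable $\mathsf{U}_C$ satisfies
\begin{equation}\label{PFR}
d[X;\mathsf{U}_C],\ d[Y;\mathsf{U}_C]\le O(q^3)\,d[X;Y],
\end{equation}
with an absolute implied constant. The third tool is a quantitative form of the double Markov property; inequalities of this type appear in \cite{MMRV}.

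\begin{lemma}\label{dm}
Let $(A_x,B_x)$ be finitely many independent copies of a pair with finite alphabets. Suppose that the support of the pair is a connected bipartite graph, and that its smallest positive probability is $\beta$. Then every discrete random variable $U$ satisfies
\[
I(U;A,B)\le4\beta^{-2}\big[I(U;A|B)+I(U;B|A)\big].
\]
\end{lemma}
Lemma \ref{dm} is proved in Appendix B.

\begin{proof}[Proof of Lemma \ref{lin}]
Fix $p$ and let $\Delta\to\infty$. All estimates may depend on $p$, but they are uniform in the triangle system, in $n$ and in the code. The letters $A,B,N,\Gamma,\sigma,W$ now refer to all $n$ blocks. Put $u=nm\log p$. The signs $\approx$, $\lesssim$ and $\gtrsim$ allow an error of $o(nm)$.

\medskip\noindent\emph{Step 1: From distortions to entropies.}
Rounding $\hat{\mathbf{X}}_1$ recovers the label and the mask of a sample with average error probability $O(\eta^2)$. Since $L\eta\to0$, Fano's inequality and (\ref{rate}) give
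\begin{equation}\label{e1}
H(\Gamma|T_1,T_2)\approx0,\qquad H(T_1,T_2|\Gamma)\lesssim84u.
\end{equation}

The tags can be generated from signs $W^\circ$ with conditional means $M\Psi$: keep each sign with probability $1/\Delta$, and otherwise replace it by a fresh uniform sign. Let $J$ be the set of kept positions. It is independent of $(B,W)$, and the tags are independent given $B$. The chain rule therefore gives
\[
I(T_2;A,\Gamma|B)\le I(T_2;W^\circ|B)\le I(T_2;W_J|B,J)\le\frac1\Delta H(T_2|B).
\]
It follows that $(1-1/\Delta)H(T_2|B)\le H(T_2|\Gamma)$. By (\ref{e1}),
\begin{equation}\label{e2}
H(T_2|B)=O(nm),\qquad I(T_2;A,\Gamma|B)\approx0.
\end{equation}

Clip the reconstruction of a sample of user 2 to $[-1,1]$, call the result $\hat W$, and put $\hat\Psi=\Delta M\hat W$. Omitting the indices,
\[
\E(W-\hat W)^2=1-\frac{\E\Psi^2}{\Delta^2}+\frac{\E(\Psi-\hat\Psi)^2}{\Delta^2}-2\E\Big[\Big(W-\frac{M\Psi}{\Delta}\Big)\hat W\Big].
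\]
The average of the left-hand side is at most $D_2+O(\eta)$. The $nmL$ tags are independent given $(A,B,\Gamma)$, so by (\ref{e2}) their average conditional mutual information with $T_2$ is $O(1/L)$. By Pinsker's inequality, the average of the last term is $O(\Delta^{-5})$. Hence the average of $\E(\Psi-\hat\Psi)^2$ is at most $(d_0+o(1))/(4\Delta^2)$.

This has two consequences. First, rounding $2\hat\Psi$ to the range of $\iota$ recovers $N_x$ with average error probability $o(1)$. Put $V=(T_1,T_2,\Gamma,N)$. Since $H(N|\Gamma)=42u$, we get from (\ref{e1})
\begin{equation}\label{e3}
H(N|T_1,T_2,\Gamma)\approx0,\qquad H(V|\Gamma,N)\lesssim42u.
\end{equation}
Second, $\Delta(2\hat\Psi-\iota(N_x))$ is an estimate of $h_x$ based on $V$, so
\begin{equation}\label{e4}
\frac1{nm}\sum_{x\in\Omega}\E\,\mathrm{Var}(h_x|V)\le d_0+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: The second message.}
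This step is a degradation argument, in the spirit of Nair and Wang \cite{NW}. Let $\tilde S$ consist of $\sigma$ and the visible coordinates of $B-N'$. It is a function of $(\Gamma,N)$. Each visible coordinate gives $\log p$ bits about $B$, and a site has three of them on average. Thus
\[
H(B|\Gamma,N)=H(B|\tilde S)=46u.
\]
The triple $(T_2,B,B-N')$ is distributed as $(T_2,B,A)$. Complementing all the bits of $\sigma$ preserves its law and exposes a disjoint set of coordinates. Since the coordinates of $B-N'$ are independent, $I(T_2;\tilde S)\le\frac12I(T_2;A)$. Therefore
\begin{equation}\label{e5}
I(T_2;B|\Gamma,N)\ge I(T_2;B|\tilde S)=I(T_2;B)-I(T_2;\tilde S)\ge I(T_2;B|A)+\tfrac12I(T_2;A).
\end{equation}
Since $T_1$ is a function of $(A,\Gamma)$, (\ref{e3}) and (\ref{e2}) give
\begin{equation}\label{e6}
42u\approx I(T_2;N|A,\Gamma)\le I(T_2;B|A)+I(T_2;\Gamma|A,B)\approx I(T_2;B|A).
\end{equation}
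On the other hand, by (\ref{e3}), (\ref{e2}) and (\ref{e5}),
\begin{align*}
42u\gtrsim H(T_2|\Gamma,N)&=H(T_2|A,B,\Gamma)+I(T_2;B|\Gamma,N)\\
&\gtrsim H(T_2|B)+I(T_2;B|A)+\tfrac12I(T_2;A).
\end{align*}
Comparing with (\ref{e6}), we see that the first and the last terms are $o(nm)$, and that $H(T_2)\approx42u$. Using (\ref{e6}) once more,
\begin{equation}\label{e7}
H(T_2|B)\approx0,\qquad I(T_2;A,\Gamma)\approx0,\qquad H(B|T_2)\approx7u.
\end{equation}
Moreover, $H(B|T_2,\tilde S)\lesssim4u$ by (\ref{e5}) and (\ref{e6}), whereas $H(B|V)\gtrsim4u$ by (\ref{e3}). Also, $I(A;T_2,N|T_1,\Gamma)\approx0$ by (\ref{e3}) and (\ref{e7}). Hence
\begin{equation}\label{e8}
H(B|T_2,\tilde S)\approx H(B|V)\approx4u,\qquad H(A|T_1,\Gamma)\approx H(A|V).
\end{equation}

\medskip\noindent\emph{Step 3: A subgroup.}
Draw $B'$ from the conditional law of $B$ given $V$, using fresh randomness. Put $A'=B'-N$ and $Q=B'-B=A'-A$. The noise $N$ is independent of $(A,\Gamma)$, and it is also independent of $(B,T_2,\tilde S)$. Thus, by (\ref{e8}),
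\begin{align*}
I(Q,\sigma;B|A)&\le I(A';N|A,\Gamma)\le H(A'|T_1,\Gamma)-H(A'|V)\approx0,\\
I(Q,\sigma;A|B)&\le I(B';N|B,T_2,\tilde S)\le H(B'|T_2,\tilde S)-H(B'|V)\approx0.
\end{align*}
Lemma \ref{dm} applies, because the support of $N_x$ contains $0$ and generates $G$. So $I(Q,\sigma;B)\approx0$. With $E=(T_2,\sigma)$, (\ref{e7}) and (\ref{e8}) now give
\begin{equation}\label{e9}
I(Q;B|E)\approx0,\qquad I(B';B|\tilde S,E)\approx0.
\end{equation}

Given $(B,T_2,\sigma)$, draw a second pair $(\tilde S^*,B'')$, independently of $(\tilde S,B')$, from the conditional law that $(\tilde S,B')$ has when all the bits of $\sigma$ are complemented. Put $Q^*=B''-B$. Since $\sigma$ is independent of $(B,T_2)$, (\ref{e9}) holds for this pair too. Together, $\tilde S$ and $\tilde S^*$ expose each of the coordinates $1,\ldots,6$ exactly once, and the noises on these coordinates are independent. Hence
\[
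I(\tilde S;\tilde S^*|E)\le I(\tilde S;\tilde S^*|\sigma)+I(T_2;\tilde S,\tilde S^*|\sigma)\le0+I(T_2;A)\approx0.
\]
By the chain rule and the conditional independence of the two pairs,
\[
I(B';B''|E)\le I(\tilde S;\tilde S^*|E)+I(B';B|\tilde S,E)+I(B'';B|\tilde S^*,E)\approx0.
\]
Similarly, $I(Q,Q^*;B|E)\le I(Q;B|E)+I(Q^*;B|E)\approx0$. Put $\Lambda=B''-B'=Q^*-Q$. Then
\[
H(B'|\Lambda,E)\ge H(B|Q,Q^*,E)\approx H(B|T_2)=H(B'|E).
\]
So $I(B';\Lambda|E)\approx0$, and $H(\Lambda|E)\lesssim H(\Lambda|B',E)\le H(B''|E)=H(B'|E)$.

Apply (\ref{BSG}) to $(B'',-B')$ for each value of $E$. The average of its right-hand side is at most $o(nm)$. By (\ref{PFR}), there are subgroups $C=C(E,\Lambda)$ of $G^\Omega$ with $\E\,d[(B'|E,\Lambda);\mathsf{U}_C]\approx0$. For any $X$ and any subgroup $C$,
\[
2d[X;\mathsf{U}_C]=H(X+C)+\big[\log|C|-H(X|X+C)\big],
\]
where $X+C$ denotes the coset. Both terms are nonnegative, so here both have average $o(nm)$.

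The pair $(B',T_2)$ is distributed as $(B,T_2)$. On the original probability space, draw $\Theta$ from $(B,T_2)$, using fresh randomness, by the conditional law of $(E,\Lambda,B'+C)$ given $(B',T_2)$. Then $\Theta$ determines $T_2$, a subgroup $C$ and the coset $B+C$, and
\begin{equation}\label{e10}
I(B;\Theta|T_2)\approx0,\qquad \E\log|C|\approx H(B|\Theta)\approx7u.
\end{equation}
By (\ref{e7}), (\ref{e8}) and data processing,
\begin{equation}\label{e11}
I(A;\Theta)\approx0,\qquad H(B|V,\Theta)\approx4u.
\end{equation}
Note that $\Theta$ is independent of the actual bits $\sigma$, partners and selected tests.

\medskip\noindent\emph{Step 4: All the digits use the same linear code.}
Write $\xi^{(j)}$ for the vector of $j$th digits of $\xi$, and put
\[
C_j=\{\xi^{(j)}:\ \xi\in C,\ \xi\equiv0\bmod p^j\},\qquad 0\le j\le6.
\]
These are subspaces of $(\F_p^7)^\Omega$, and $|C|=\prod_j|C_j|$. Multiplication by $p$ shows that $C_0\subseteq\cdots\subseteq C_6$. Given $\Theta$ and $B\bmod p^j$, the vector $B^{(j)}$ lies in a known coset of $C_j$.

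Each digit vector $N^{(j)}$ has entropy $6u$. By (\ref{e11}),
\[
7u\approx H(A^{(0)}|\Theta)\le\E\log|C_0|+6u.
\]
Together with (\ref{e10}) and the inclusions, this shows that $\E\dim C_j\approx nm$ for every $j$.

For $j\in[6]$, let $r_j\le nm$ be the dimension of the projection of $C_j$ on coordinate $j$. The vector $A\bmod p^{j+1}$ is determined by $B\bmod p^j$, by $N\bmod p^j$, by digit $j$ of $B$ on coordinate $j$, and by digit $j$ of $A$ on the six other coordinates. Taking entropies given $\Theta$,
\[
7(j+1)u\lesssim ju+6ju+\E r_j\log p+6u.
\]
So $\E r_j\approx nm$. Since $\E(\dim C_j-\dim C_0)\approx0$, the projection of $C_0$ on coordinate $j$ also has expected dimension $nm-o(nm)$.

Let $\cF_j=(V,\Theta,B\bmod p^j)$. For $x\in\Sigma_j$, these data determine $N'_{x,j}\bmod p^j$. Digit $j$ of $N'_{x,j}$ is zero, so they also determine digit $j$ of $B_{x,j}$. Thus, given $\cF_j$, the vector $B^{(j)}$ lies in a known coset of
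\[
C'_j=\{\xi\in C_j:\ \xi_{x,j}=0\text{ for all }x\in\Sigma_j\},
\]
where $C'_0=C_0$. For $j\ge1$ we have $\dim C'_j\le\dim C_j-r_j+nm-|\Sigma_j|$. By (\ref{e11}),
\begin{equation}\label{e12}
\sum_{j=0}^6\E\log|C'_j|\lesssim u+6\cdot\frac u2\approx H(B|V,\Theta)=\sum_{j=0}^6H(B^{(j)}|\cF_j).
\end{equation}
In other words, the conditional law of $B^{(j)}$ given $\cF_j$ has expected divergence $o(nm)$ from the uniform law on its coset.

\medskip\noindent\emph{Step 5: The tests.}
To pass from this global statement to single tests, we reveal a few random sites, as in the correlation rounding of \cite{RT}. Let $\delta_0\to0$ slowly, let $\delta$ be uniform on $[\delta_0,2\delta_0]$, and let $\Pi$ contain each site independently with probability $\delta$.

Fix $j\in[6]$ and a value of $\cF_j$. Let $\mathsf{D}(Y)$ be the divergence between the marginals, on a set $Y$ of sites, of the two laws just mentioned. It increases with $Y$. For a fixed $\delta$, the derivative of $\E\,\mathsf{D}(\Pi)$ with respect to $\delta$ is $\sum_x\E[\mathsf{D}(\Pi\cup x)-\mathsf{D}(\Pi\setminus x)]$. Averaging over $\delta$ gives
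\[
\sum_x\E[\mathsf{D}(\Pi\cup x)-\mathsf{D}(\Pi)]\le\mathsf{D}(\Omega)/\delta_0.
\]
Let $x'$ be the partner of $x$ in layer $j$. Given $\delta$, the set $\Pi\cup x'$ is distributed as $\Pi$ conditioned on an event of probability at least $\delta_0$. Since $x\mapsto x'$ is a bijection, adding first $x'$ and then $x$ gives
\[
\sum_x\E[\mathsf{D}(\Pi\cup\{x,x'\})-\mathsf{D}(\Pi)]\le2\mathsf{D}(\Omega)/\delta_0^2 .
\]
By (\ref{e12}), the expectation of the right-hand side is $o(nm)$ if $\delta_0$ decreases slowly enough. The summand on the left is the conditional divergence of the digits at $x$ and $x'$, given the digits on $\Pi$.

Now put $K=\{\xi\in C_0:\ \xi_x=0\text{ for all }x\in\Pi\}$. Suppose that a test of layer $j$ at $x$ is not resolved for $K$. Since $C_0\subseteq C_j$, its form does not vanish on the vectors of $C'_j$ that are zero on $\Pi$. Under the uniform law on the coset, its value is therefore uniform given the digits on $\Pi$. By Pinsker's inequality, the same is true under the actual law, up to a total variation distance whose average is $o(1)$. The phase is known from $V$, and conditioning on more than $V$ can only reduce the expected variance. Hence
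\[
\frac1{nm}\sum_x\E\,\mathrm{Var}(h_x|V)\ge\frac v{22}\,\E\cL(K)-o(1).
\]
Here we used the independence of $K$ from $\sigma$, the partners and the selected tests.

By (\ref{e4}) and $v\ge8/25$, we get $\E\cL(K)\le9-\kappa/10+825/p+o(1)$. The codimension of $K$ in $C_0$ is at most $7|\Pi|$. So, by Step 4 and Markov's inequality, the dimension conditions in (\ref{good}) hold with probability $1-o(1)$. Since $\cL\ge0$, some value of $K$ satisfies all of (\ref{good}) when $\Delta$ is large.
\end{proof}

\section{From Linear Codes to Permutations}
It remains to extract an assignment from $K$, with errors that do not grow with the triangle system.

\begin{lemma}\label{perm}
For every $\varepsilon>0$, the following holds for all sufficiently large primes $p$, every triangle system and every $n$. If a subspace $K$ satisfies (\ref{good}), then some assignment has defect at most $\varepsilon$ and bias at least $1/5-\varepsilon$.
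\end{lemma}
We use the theorem of Friedgut, Kalai and Naor \cite{FKN}: if a $\{\pm1\}$-valued function of independent uniform signs has Fourier weight at least $1-\delta$ on the first level, then it agrees with one of the signs, or with its negative, with probability $1-O(\delta)$.

\begin{proof}[Proof of Lemma \ref{perm}]
Now $p\to\infty$, and all estimates are uniform in the other data. Let $\mu$ be the uniform measure on $\Omega$. ``Most'' means all but a set of $\mu$-measure $o(1)$.

The distance between subspaces $U,U'$ is $\dim(U+U')-\dim(U\cap U')$, and $U\approx U'$ means that it is $o(nm)$. Sums and intersections are Lipschitz for this distance. By (\ref{good}), the following hold for all $Y,Y'\subseteq\Omega$, up to errors of $O(nm/p)$: the dimension of $U_j(Y)$ is $|Y|$, its distance from $U_j(Y')$ is $|Y\triangle Y'|$, and $U_j(Y)\cap U_j(Y')$ is $U_j(Y\cap Y')$.

\medskip\noindent\emph{Step 1: Every group of tests is nearly tight.}
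Fix a layer $j$. For a site $x$ and its partner $x'$, let $d\in\{0,1,2\}$ be the dimension of the space of pairs $(a,a')\in\F_p^2$ such that $a\xi_{x,j^-}+a'\xi_{x',j^-}\in U_j(\Sigma_j)$. The functionals $\xi_{x,j^-}$ satisfy at most $nm/p$ independent linear relations. So, for any perfect matching of the sites, the sum of $d$ over its pairs is at most $|\Sigma_j|+nm/p$. Taking a uniform perfect matching within each class gives $\E d\le1+2/p$.

Among the three tests (\ref{pair}), at least $3-\frac32d+\frac12\mathbf{1}\{d=1\}$ are not resolved. Each layer thus has, on average, at least $\frac32-\frac3p$ unresolved tests of this kind.

Let $f_x$ be the indicator that the test $\xi_{x,j^-}$ is resolved. By definition, $\cL(K)$ is the expected number of unresolved tests at a uniform site, minus $\kappa\,\E[w(2\sigma_{x,4}-1)f_x]$, with $f_x$ taken in layer $4$. Since $\kappa\to0$ and $\kappa p\to\infty$, (\ref{good}) implies:
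\begin{enumerate}
\item[(i)] In each layer, $\Pr\{d=1\}=o(1)$ and $\E d=1+o(1)$. Hence $\E f_x=\frac12+o(1)$ and $\Pr\{f_x\ne f_{x'}\}=o(1)$.
\item[(ii)] The tests (\ref{ident}) are resolved with probability $1-o(1)$.
\item[(iii)] In layer $4$, $\E[w(2\sigma_{x,4}-1)f_x]\ge\frac1{10}-o(1)$.
\end{enumerate}
By (ii), there is a set $\Sigma$ such that, for most $x$, the functional $\xi_{x,i+3}-\xi_{x,i^+}$ lies in $U_{i+3}(\Sigma)\cap U_{i+3}(\Sigma^c)$. This space has dimension $o(nm)$. Therefore
\begin{equation}\label{same}
U_{i+3}(Y)\approx U_{i^+}(Y)\qquad\text{for all }Y\subseteq\Omega,\ i\in[3].
\end{equation}

\medskip\noindent\emph{Step 2: Each layer defines a map of classes.}
Fix $j$ and write $\Sigma=\Sigma_j$. Each $f_x$ is a monotone function of the bits of the classes. Let $\cK(\Sigma)=\{x:f_x(\Sigma)=1\}$. Since $U_{j^-}(\cK(\Sigma))\subseteq U_j(\Sigma)$, every union of classes $\Sigma$ satisfies
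\begin{equation}\label{count}
\mu(\cK(\Sigma))\le\mu(\Sigma)+o(1),\qquad \mu\big(\cK(\Sigma)\cap\cK(\Sigma^c)\big)=o(1).
\end{equation}
Put $F_x=2f_x-1$. Its mean $\hat F_x(\emptyset)$ is at most $\Pr\{f_x(\Sigma)=f_x(\Sigma^c)=1\}$. By (\ref{count}) and (i), the average of $|\hat F_x(\emptyset)|$ over the sites is $o(1)$.

Obtain $\Sigma'$ from $\Sigma$ by flipping each bit independently with probability $1/4$. By monotonicity and (\ref{count}),
\[
\E\mu\big(\cK(\Sigma)\cup\cK(\Sigma')\big)\le\E\mu(\Sigma\cup\Sigma')+o(1)=\tfrac58+o(1).
\]
So $F_x(\Sigma)\ne F_x(\Sigma')$ with average probability at most $\frac14+o(1)$. Equivalently, the average of $\sum_{I}2^{-|I|}\hat F_x(I)^2$ is at least $\frac12-o(1)$. The first level therefore carries weight $1-o(1)$ on average. By \cite{FKN} and monotonicity, there is a class $\phi(x)$ whose bit equals $f_x$ with average probability $1-o(1)$.

By (i), $\phi(x)=\phi(x')$ with probability $1-o(1)$. The partner is uniform among the other members of the class. So, after a change on a set of measure $o(1)$, we may assume that $\phi$ is constant on classes. For a union of classes $Y$, write $\phi^{-1}Y=\{x:\phi(x)\subseteq Y\}$. We claim that
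\begin{equation}\label{trans}
U_{j^-}(\phi^{-1}Y)\approx U_j(Y)\quad\text{and}\quad\mu(\phi^{-1}Y)=\mu(Y)+o(1),\quad\text{uniformly in }Y.
\end{equation}
For the random set $Y=\Sigma$, the first relation holds in expectation. This is because $U_{j^-}(\cK(\Sigma))\subseteq U_j(\Sigma)$, and both spaces have expected dimension $nm/2+o(nm)$. For a fixed $Y$, let $\Sigma''$ agree with $\Sigma$ on $Y$ and with $\Sigma^c$ elsewhere. Then
\[
Y=(\Sigma\cap\Sigma'')\cup\big(\Sigma^c\cap(\Sigma'')^c\big),
\]
and each of the four sets is distributed as $\Sigma$. Taking intersections and a sum proves the first relation. The second follows by comparing dimensions.

\medskip\noindent\emph{Step 3: The maps close up and preserve types.}
For $i\in[3]$, let $\phi_i$ be the map of layer $i^+$, which acts on $\cQ$-classes. Let $\psi_i$ be the map of layer $i+3$, which acts on $\cP_i$-classes. By (\ref{trans}) and (\ref{same}),
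\[
U_1(\phi_1^{-1}\phi_2^{-1}\phi_3^{-1}Y)\approx U_1(Y),\qquad U_i(\psi_i^{-1}Y)\approx U_i(\phi_i^{-1}Y),
\]
for unions $Y$ of $\cQ$-classes and of $\cP_i$-classes, respectively. A uniformly random union separates two distinct classes with probability $1/2$. Hence, for most $x$,
\begin{equation}\label{close}
x\in\phi_3(\phi_2(\phi_1(x))),\qquad \phi_i(x)\subseteq\psi_i(x)\quad(i\in[3]).
\end{equation}

Let $Y$ be the union of the classes that are images, under $\phi_i$, of a class of larger type. Such a preimage is at least four times as large as its image, so $\mu(\phi_i^{-1}Y)\ge4\mu(Y)$. By (\ref{trans}), $\mu(\phi_i^{-1}Y)=o(1)$. So $\phi_i$ does not decrease the type at most sites. Also by (\ref{trans}), the image of $\mu$ under $\phi_i$ is within $o(1)$ of $\mu$ in total variation, as a measure on classes. We may therefore apply these statements successively to $x$, $\phi_1(x)$ and $\phi_2(\phi_1(x))$. By (\ref{close}), for most $x$ the type returns to its initial value, and so it is the same in all three classes.

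\medskip\noindent\emph{Step 4: The assignment.}
A $\cP_i$-class of sites is a pair $(s,t)$ of a symbol and a time. Let $tg_s$ be the time of $\psi_i(s,t)$. This defines a map $g_s:[n]\to[n]$ for each symbol. Let $\delta_y$ be the fraction of $t$ with $tg_{s_{y,1}}g_{s_{y,2}}g_{s_{y,3}}\ne t$. By Step 3, the average of $\delta_y$ is $o(1)$.

The three maps are injective on the remaining points $t$ and on their successive images. So a permutation $\pi_s$ nearest to $g_s$ differs from it in at most $\delta_yn$ points, for every $y$ that contains $s$. The product $\pi_{s_{y,1}}\pi_{s_{y,2}}\pi_{s_{y,3}}$ then fixes at least $(1-4\delta_y)n$ points. The defect is thus $o(1)$.

Finally, by Step 2, the left-hand side of (iii) is $\frac12\E[w\,\mathbf{1}\{x\in\psi_1(x)\}]+o(1)$. By Step 3, $\psi_1$ preserves the symbol at most sites. So this quantity is half the bias, up to $o(1)$, and the bias is at least $1/5-o(1)$.
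\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\varepsilon_0$ from Lemma \ref{tri}, then $p$ from Lemma \ref{perm} with $\varepsilon=\varepsilon_0$, and then $\Delta$ from Lemma \ref{lin}. These absolute constants fix $\cA$, $D_1$ and $D_2$. Put $c_0=\eta^2/2$.

Given a Turing machine, compute its triangle system, and then the source and the number $R$ of Section 3. If the machine halts, Lemmas \ref{tri} and \ref{ach} give $R^*(D_1,D_2)\le R$. Conversely, suppose that $R^*(D_1+2c_0,D_2+2c_0)\le R+2c_0$. Then there is a code as in Lemma \ref{lin}. By Lemmas \ref{lin} and \ref{perm}, some assignment has defect at most $\varepsilon_0$ and bias at least $1/5-\varepsilon_0$. By Lemma \ref{tri}, the machine halts.
\end{proof}

\section*{Appendix A - Proof of Lemma \ref{tri}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
The notation of this appendix is independent of Sections 3--5. We write $\tr$ for the normalized trace, and $\|X\|^2=\tr(X^*X)$. A \emph{measurement} is a family of positive semidefinite matrices whose sum is the identity. It is \emph{projective} if they are projections.

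We first state the result of \cite{BCV}. A \emph{tailored game} has a finite set of questions and a rational distribution on ordered pairs $e=(x,y)$ of questions. An answer to a question is a binary vector of prescribed length, each bit of which is designated as \emph{readable} or \emph{linear}. For each $e$ there is a set $\cW_e$ of accepted answer pairs $(a,b)$. When all the readable bits are fixed, the accepted values of the linear bits form an affine space over $\F_2$, possibly empty. A synchronous strategy consists of a projective measurement $(P^x_a)_a$ for each question, on a common finite-dimensional space. Its value is
\[
\E_e\sum_{(a,b)\in\cW_e}\tr(P^x_aP^y_b).
\]
The observable of bit $i$ of question $x$ is $\sum_a(-1)^{a_i}P^x_a$. The strategy is called \emph{ZPC} if all the observables are signed permutation matrices, those of the readable bits are diagonal, and those of $x$ and $y$ commute whenever $(x,y)$ has positive probability.

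By \cite[Theorem 1.1]{BCV}, a tailored game can be computed from a Turing machine so that the following holds. If the machine halts, some ZPC strategy has value $1$. If it does not, every synchronous strategy has value at most $1/2$.

Games were converted into tests on permutations in \cite{BCLV}. Here the loss must not depend on the length of the answers. To this end we encode the answers by a mixture of the Hadamard code and the long code, with linearity and multiplication checks as in \cite{BGS}. For a related reduction of quantum games to short answers, see \cite{Dong}.

\paragraph{The system.}
Let $\cF_e$ be the additive group of functions $\cW_e\to\F_2$ that are affine in the linear bits for each value of the readable bits. Define $\Phi:\F_2^4\to\{0,1\}$ and its Fourier coefficients by
\[
\Phi(t)=\mathbf{1}\{t_1=1,\ t_4\ne t_2t_3\}=\sum_{z\in\F_2^4}\hat\Phi(z)(-1)^{\langle z,t\rangle}.
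\]
Note that $|\hat\Phi(z)|\le1/4$. Draw $e=(x,y)$, and choose one of five equally likely options. Each gives a symbol $s$, a function $f\in\cF_e$ and a weight $w$:
\begin{enumerate}
\item $s=\alpha_0$, $f=0$, $w=1$.
\item $s=\alpha_1$, $f=1$, $w=-1$.
\item $s=\alpha_{x,u}$, $f(a,b)=\langle u,a\rangle$, $w=0$, where $u$ is a uniform binary vector.
\item $s=\alpha_{y,u}$, $f(a,b)=\langle u,b\rangle$, $w=0$, where $u$ is a uniform binary vector.
\item $s=\alpha_{e,f}$, $f=z_1+z_2r+z_3h+z_4rh$, $w=-\hat\Phi(z)$. Here $r$ is a uniform function of the readable bits, $h$ is uniform in $\cF_e$, and $z$ is uniform in $\F_2^4$.
\end{enumerate}
Draw $g$ uniformly in $\cF_e$, and output $(s,\beta_{e,g},\gamma_{e,g+f},w)$. This distribution is rational, so it can be written as a list with repetitions.

A \emph{character} is an additive map $\chi:\cF_e\to\F_2$. It is \emph{odd} if $\chi(1)=1$. Put
\[
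\Phi_\chi=\E_{r,h}\Phi\big(\chi(1),\chi(r),\chi(h),\chi(rh)\big).
\]
If $\chi$ is not odd, or is the evaluation at a point of $\cW_e$, then $\Phi_\chi=0$. In every other case, $\Phi_\chi\ge1/4$. To see this, note that a nonzero bilinear form over $\F_2$ is nonzero with probability at least $1/4$. Suppose then that $\chi$ is odd and $\chi(rh)=\chi(r)\chi(h)$ identically. On functions of the readable bits, $\chi$ is the evaluation at one value of these bits. Taking for $r$ the indicator of that value, we see that $\chi(h)$ depends only on the restriction of $h$ to the corresponding affine space. A linear functional on affine functions that maps $1$ to $1$ is an evaluation.

\paragraph{The halting case.}
Take a ZPC strategy of value $1$. Then $P^x_aP^y_b=0$ for $(a,b)\notin\cW_e$, so
\[
X^e_f=\sum_{(a,b)\in\cW_e}(-1)^{f(a,b)}P^x_aP^y_b
\]
is a representation of $\cF_e$. Each joint eigenspace of the readable observables is spanned by standard basis vectors. On it, $X^e_f$ is a product of linear observables, up to sign. So $X^e_f$ is a signed permutation matrix, and it permutes the standard basis vectors and their negatives.

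Assign this permutation to the symbol $s$ that comes with $f$. Assign the permutation of $X^e_g$ to both $\beta_{e,g}$ and $\gamma_{e,g}$. This is consistent, since $X^e_0=I$, $X^e_1=-I$, and the matrices in options 3 and 4 depend only on the question and on $u$. The defect is $0$.

The mean of $w\fix(\pi_s)$ is $1$ in option 1, and $0$ in options 2, 3 and 4. In option 5 it is $-1/16$ times an average of $\Phi_\chi$ over the characters of the permutation representation. The odd ones among them occur in $X^e$ and are evaluations, so this average is $0$. The bias is $1/5$.

\paragraph{The non-halting case.}
Consider an assignment with defect at most $\varepsilon$ and bias at least $1/5-\varepsilon$. We construct a synchronous strategy of value $1-o(1)$ as $\varepsilon\to0$, uniformly in the game. This proves the lemma. Identify the permutations with their matrices, so that $\fix=\tr$. The sign $\simeq$ means that the mean squared norm of the difference is $o(1)$.

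Let $\Gamma^e_g$ be the inverse of the permutation of $\gamma_{e,g}$, and let $\hat\Gamma^e_\chi=\E_g(-1)^{\chi(g)}\Gamma^e_g$. Put $M^e_\chi=\hat\Gamma^e_\chi(\hat\Gamma^e_\chi)^*$. Then
\begin{equation}\label{Af}
A^e_f:=\E_g\,\Gamma^e_{g+f}(\Gamma^e_g)^{-1}=\sum_\chi(-1)^{\chi(f)}M^e_\chi .
\end{equation}
Taking $f=0$ shows that $(M^e_\chi)_\chi$ is a measurement.

Comparing any option with option 1, we get $\pi_s\simeq\Gamma^e_{g+f}(\Gamma^e_g)^{-1}\pi_{\alpha_0}$. Multiplying a permutation by $\pi_{\alpha_0}$ changes its trace by at most $1-\tr\pi_{\alpha_0}$. Since $|\hat\Phi|\le1/4$, five times the bias is at most
\[
1-\tfrac34(1-\tr\pi_{\alpha_0})-\tr\pi_{\alpha_1}-\tfrac1{16}\E_e\sum_\chi\Phi_\chi\tr M^e_\chi+o(1).
\]
The three subtracted terms are nonnegative, so each is $o(1)$. In particular, the odd characters that are not evaluations have total trace $o(1)$ on average. Also $\pi_{\alpha_0}\simeq I$, so in every option
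\begin{equation}\label{shift}
\pi_s\Gamma^e_g\simeq\Gamma^e_{g+f},\qquad \pi_s\simeq A^e_f .
\end{equation}

Since $A^e_1$ is self-adjoint, $\pi_{\alpha_1}\simeq\pi_{\alpha_1}^{-1}$. Since also $\tr\pi_{\alpha_1}=o(1)$, all but an $o(1)$ fraction of the points lie in 2-cycles of $\pi_{\alpha_1}$. Let $\cH$ be spanned by the differences of the two unit vectors of each 2-cycle, and let $\Pi$ be the projection on $\cH$. Then
\[
\tr\Pi=\tfrac12-o(1),\qquad \Pi\simeq\tfrac12(I-\pi_{\alpha_1})\simeq\sum_{\chi\text{ odd}}M^e_\chi.
\]
Applying (\ref{shift}) twice, in either order, shows that $\pi_{\alpha_1}\pi_s\simeq\pi_s\pi_{\alpha_1}$ in options 3 and 4. Hence $\Pi\pi_s\Pi\simeq\pi_s\Pi$ there. From now on we work in $\cH$, with its own normalized trace.

A character defines an answer pair, by its values on the coordinate functions of $(a,b)$. Let $M^e_{ab}$ be the sum of $\Pi M^e_\chi\Pi$ over the characters that define $(a,b)$. This is a measurement on $\cH$, and by the above
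\begin{equation}\label{win}
\E_e\sum_{(a,b)\in\cW_e}\tr M^e_{ab}=1-o(1).
\end{equation}
Let $E^e_a=\sum_bM^e_{ab}$. By (\ref{Af}) and (\ref{shift}),
\begin{equation}\label{marg}
\sum_a(-1)^{\langle u,a\rangle}E^e_a\simeq\Pi\,\pi_{\alpha_{x,u}}\Pi,
\end{equation}
and likewise for the second marginal. The right-hand side depends only on $x$ and $u$, and its mean squared norm is $1-o(1)$.

For each question $x$, choose among all the marginals that belong to $x$ one, $(G^x_a)_a$, with the smallest mean squared error in (\ref{marg}). By Parseval's identity, $\sum_a\|E^e_a-G^x_a\|^2=o(1)$ and $\sum_a\|G^x_a\|^2=1-o(1)$ on average. By de la Salle's theorem \cite{Salle}, for any measurement $(G_a)$ there is a projective one $(P_a)$ on the same space with
\[
\sum_a\|G_a-P_a\|^2\le9\Big(1-\sum_a\|G_a\|^2\Big).
\]
We thus obtain projective measurements $P^x$ with $\sum_a\tr(E^e_aP^x_a)=1-o(1)$ on average, and likewise for $y$.

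By Naimark's theorem, $M^e_{ab}=V^*Q_{ab}V$, where $V$ is an isometry and $(Q_{ab})$ is projective. Let $Q_a$ and $Q'_b$ be the marginals of $(Q_{ab})$. On average,
\[
\sum_a\|Q_aV-VP^x_a\|^2=2-2\sum_a\tr(E^e_aP^x_a)=o(1),
\]
and the same holds for $Q'_b$ and $P^y_b$. Since
\[
Q_{ab}V-VP^y_bP^x_a=Q'_b(Q_aV-VP^x_a)+(Q'_bV-VP^y_b)P^x_a,
\]
we get $\sum_{a,b}\|Q_{ab}V-VP^y_bP^x_a\|^2=o(1)$ on average. The squared norms of the two terms are $\tr M^e_{ab}$ and $\tr(P^x_aP^y_b)$. By (\ref{win}) and the triangle inequality, the strategy $(P^x)$ has value $1-o(1)$. \qed

\section*{Appendix B - Proof of Lemma \ref{dm}}
Both sides scale in the same way with the base of the logarithm, so we use natural logarithms.

Consider first a single pair. Fix a value $u$ of $U$, and put $f(a,b)=P(a,b|u)/P(a,b)$ on the support. Let $f_1=\E[f|A]$, $f_2=\E[f|B]$ and $\delta_i=\E|f-f_i|$, all under the unconditional law of the pair. By Pinsker's inequality, the averages of $\delta_1^2$ and $\delta_2^2$ over $u$ are at most $2I(U;B|A)$ and $2I(U;A|B)$, respectively.

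Any two edges of the support graph are joined by a sequence of adjacent edges. Take a shortest such sequence, and compare $f$ on consecutive edges through $f_1$ or $f_2$ at their common vertex. This shows that any two values of $f$ differ by at most
\[
\sum_{(a,b)}\big(|f-f_1|+|f-f_2|\big)\le(\delta_1+\delta_2)/\beta .
\]
Since $\E f=1$, the divergence of $P(\cdot|u)$ from $P$ is at most $\E(f-1)^2\le2(\delta_1^2+\delta_2^2)/\beta^2$. Averaging over $u$ proves the lemma for one pair.

For several pairs, order them and put $U_x=(U,A_{<x},B_{<x})$. Then $I(U;A,B)=\sum_xI(U_x;A_x,B_x)$, whereas
\[
I(U;A|B)=\sum_x\big[H(A_x|B_x)-H(A_x|U,A_{<x},B)\big]\ge\sum_xI(U_x;A_x|B_x).
\]
The same holds with $A$ and $B$ exchanged. Summing the inequality for one pair over $x$ completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{SW} D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information sources,'' {\it IEEE Trans. Inform. Theory}, vol.~19, pp.~471--480, 1973.
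\bibitem{BY} T.~Berger and R.~W.~Yeung, ``Multiterminal source encoding with one distortion criterion,'' {\it IEEE Trans. Inform. Theory}, vol.~35, pp.~228--236, 1989.
\bibitem{WTV} A.~B.~Wagner, S.~Tavildar, and P.~Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' {\it IEEE Trans. Inform. Theory}, vol.~54, pp.~1938--1961, 2008.
\bibitem{CW} T.~A.~Courtade and T.~Weissman, ``Multiterminal source coding under logarithmic loss,'' {\it IEEE Trans. Inform. Theory}, vol.~60, pp.~740--761, 2014.
\bibitem{Berger} T.~Berger, ``Multiterminal source coding,'' in {\it The Information Theory Approach to Communications}, G.~Longo, Ed., Springer, 1978.
\bibitem{WKA} A.~B.~Wagner, B.~G.~Kelly, and Y.~Altu\u{g}, ``Distributed rate-distortion with common components,'' {\it IEEE Trans. Inform. Theory}, vol.~57, 2011.
\bibitem{WA} A.~B.~Wagner and V.~Anantharam, ``An improved outer bound for multiterminal source coding,'' {\it IEEE Trans. Inform. Theory}, vol.~54, pp.~1919--1937, 2008.
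\bibitem{Ziv} J.~Ziv, ``On universal quantization,'' {\it IEEE Trans. Inform. Theory}, vol.~31, pp.~344--347, 1985.
\bibitem{RM} A.~Reani and N.~Merhav, ``Universal quantization for separate encodings and joint decoding of correlated sources,'' arXiv:1411.3597.
\bibitem{Korner} J.~K\"orner, ``The concept of single-letterization in information theory,'' in {\it Open Problems in Communication and Computation}, T.~M.~Cover and B.~Gopinath, Eds., Springer, 1987.
\bibitem{Li} C.~T.~Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' {\it IEEE Trans. Inform. Theory}, vol.~69, 2023.
\bibitem{Gauss} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{EPG} D.~Elkouss and D.~P\'erez-Garc\'{\i}a, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' arXiv:1601.06101.
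\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.
\bibitem{BCLV} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous-Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{BCV} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous-Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' {\it IEEE Trans. Inform. Theory}, vol.~25, pp.~219--221, 1979.
\bibitem{GGMT2} W.~T.~Gowers, B.~Green, F.~Manners, and T.~Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244.
\bibitem{GGMT1} W.~T.~Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' {\it Ann. of Math.}, vol.~201, 2025.
\bibitem{MMRV} K.~Makarychev, Y.~Makarychev, A.~Romashchenko, and N.~Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' {\it Commun. Inf. Syst.}, vol.~2, 2002.
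\bibitem{NW} C.~Nair and Y.~N.~Wang, ``On optimal weighted-sum rates for the modulo sum problem,'' in {\it Proc. IEEE Int. Symp. Inform. Theory}, 2020.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in {\it Proc. ACM-SIAM Symp. Discrete Algorithms}, 2012.
\bibitem{FKN} E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' {\it Adv. Appl. Math.}, vol.~29, pp.~427--437, 2002.
\bibitem{BGS} M.~Bellare, O.~Goldreich, and M.~Sudan, ``Free bits, PCPs, and nonapproximability---towards tight results,'' {\it SIAM J. Comput.}, vol.~27, pp.~804--915, 1998.
\bibitem{Dong} Y.~Dong, H.~Fu, A.~Natarajan, M.~Qin, H.~Xu, and P.~Yao, ``The computational advantage of $\mathrm{MIP}^*$ vanishes in the presence of noise,'' in {\it Proc. Computational Complexity Conf.}, 2024.
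\bibitem{Salle} M.~de la Salle, ``Orthogonalization of positive operator valued measures,'' {\it C. R. Math. Acad. Sci. Paris}, vol.~360, 2022.
\end{thebibliography}
\end{document}
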